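# Learning Multi-Axis Gaussian Graphical Models When Most Genes Have Been Discarded

Claude

*Autonomous unpublished manuscript*

## Abstract

**Motivation:** Multi-axis (Kronecker sum) models learn a gene network and a cell network from one data matrix, often after most genes have been filtered out. Every discarded gene is a hidden variable, and when cells are independent and identically distributed, a single hidden variable can create or erase an edge. We ask what filtered data can say about the networks of the unfiltered system.

**Results:** The true edges among the retained genes are identifiable once the cell network has enough distinct eigenvalues, even if that network is unknown. No sparsity or low-rank condition on the genes is needed. With $m$ cells, $p$ retained genes, bounded spectra and a known cell network whose spectrum fills an interval, the minimax entrywise error is of exact order $(\log p/m)^{\omega/2}$, where $\omega$ is an explicit harmonic measure. The number of discarded genes is unrestricted. A polynomial rate remains attainable from one matrix when the cell network is unknown and has bounded degree. If cells are discarded too, the attainable covariances are exactly the sums of Kronecker products of positive definite matrices, and each is compatible with every pair of graphs.

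**Supplementary information:** All proofs are in the appendices.

**Keywords:** Gaussian graphical models, multi-axis models, hidden variables, identifiability, minimax rates

## 1 Introduction

A multi-axis model describes a cells × genes matrix $X$ by a gene precision matrix $A$ and a cell precision matrix $B$:

$$\mathrm{vec}[X]\sim\mathcal N\big(0,(A\oplus B)^{-1}\big),\qquad A\oplus B=A\otimes I+I\otimes B. \tag{1}$$

Genes $i$ and $j$ interact directly when $A_{ij}\ne0$. The model is due to Kalaitzis et al. (2013). Greenewald et al. (2019) and Zhou and Greenewald (2024) proved rates of convergence, and Andrew et al. (2024) scaled it to a million cells.

This theory treats the matrix as complete, but the million-cell experiment of Andrew et al. keeps 2,200 of 36,571 genes. If (1) describes the whole transcriptome, the filtered matrix will generally not follow (1), and a fitted edge may only reflect a path through missing genes. Can direct edges still be told apart from such paths?

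**Example 1.** Take three genes and discard the third. Project the other two onto an eigenvector of $B$ with eigenvalue $b$. The precision matrix of the resulting pair has off-diagonal entry

$$A_{12}-\frac{A_{13}A_{23}}{A_{33}+b}.$$

With independent, identically distributed cells there is one value of $b$, and the two terms cannot be separated. A cell network supplies many values of $b$, and only the indirect term varies with them.

We show that this mechanism works for any number of discarded genes, and we determine its statistical cost. In particular, given a suitable cell network, the measurements of two genes suffice to estimate their dependence conditional on the entire transcriptome.

We know of no earlier guarantees for (1) with unobserved genes. For independent samples, Chandrasekaran et al. (2012) handle hidden variables that are few and whose influence is widely spread. Jalali and Sanghavi (2012) use similar conditions for time series. The closest statistical idea comes from spatial confounding. Guan et al. (2023) project onto the eigenvectors of a known graph, and assume either a parametric form or that confounding vanishes at high frequency. When confounding is only assumed to decay, Huang (2026) shows that its size at the finest resolved scale is a floor on the error. In our setting it may be substantial at every available frequency, and it is removed by extrapolating beyond them.

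Several of our tools are borrowed. Reconstructing a system from one block of its resolvent is classical in inverse spectral theory (Gesztesy and Simon, 1997; Burgarth and Maruyama, 2009). There the spectral parameter is known, whereas here it is unknown whenever $B$ is. Expressing a minimax risk as a modulus of continuity follows Donoho (1994) and Polyanskiy and Wu (2019). The role of harmonic measure in analytic continuation is also classical; see Trefethen (2020) and Grabovsky and Hovsepyan (2021).

## 2 Materials and methods

### 2.1 Notation

There are $m\ge2$ cells and $p+h$ genes. The first $p\ge2$ genes form the retained set $O$, and the others form the discarded set $H$. We observe the $m\times p$ matrix $Y$ of retained columns $y_1,\dots,y_p$. The target is the off-diagonal part of $A_{OO}$.

The eigenvalues of $B$ are $b_1,\dots,b_m$, with orthonormal eigenvectors $v_1,\dots,v_m$. The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. For a real signed measure $\nu$ with variation $|\nu|$, put

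$$\Delta_\nu(z)=\int\frac{d\nu(a)}{a+z}.$$

Positive constants $c,C$ may change between uses. They depend only on the quantities $\mathcal I,\mathcal J,c_0,D$ in the assumptions being used, and never on $m$, $p$ or $h$. The symbol $\asymp$ means equality up to such constants.

### 2.2 Assumptions

Assumption 1 holds throughout. The others are used only where stated.

**Assumption 1.** The unfiltered matrix is one draw from (1), with $A,B$ symmetric and $A\oplus B\succ0$.

**Assumption 2.** The spectra of $A$ and $B$ lie in known intervals $\mathcal I=[\alpha_1,\alpha_2]$ and $\mathcal J=[\beta_1,\beta_2]$ of positive length, with $\alpha_1+\beta_1>0$. Greenewald et al. (2019) use eigenvalue bounds of this kind.

**Assumption 3 (New).** For a constant $c_0>0$, every subinterval of $\mathcal J$ of length $\ell\ge(\log m)^{-3}$ contains at least $c_0\ell m$ eigenvalues of $B$.

**Assumption 4.** The cell graph has maximum degree at most $D$, where $D\ge1$.

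Assumption 3 holds for large $m$ if the cells lie on a path or a square grid with constant weights, and $\mathcal J$ is the limiting spectrum. None of the assumptions restricts the shape of the gene graph.

### 2.3 The model

Let $\mu$ be the matrix-valued measure that places, at each eigenvalue of $A$, the $OO$ block of its eigenprojection. Its total mass is $I$ and its first moment is $A_{OO}$. Define

$$G(z)=\big[(A+zI)^{-1}\big]_{OO}=\int\frac{d\mu(a)}{a+z},\qquad g(z)=\tfrac1p\operatorname{tr}G(z).$$

Appendix A shows that

$$Y^Tv_k\sim\mathcal N(0,G(b_k))\ \text{ independently over }k,\qquad \mathbb E[y_iy_j^T]=G_{ij}(B). \tag{2}$$

By the Schur complement formula, the corresponding precision matrices are values of

$$K(z)=G(z)^{-1}=A_{OO}+zI-A_{OH}(A_{HH}+zI)^{-1}A_{HO}. \tag{3}$$

The contribution of the discarded genes disappears as $z\to\infty$.

If $B$ is unknown, so are the points $b_k$. We can still work with $t_k=g(b_k)$, the eigenvalues of $T=\mathbb E[YY^T]/p=g(B)$. The function $g$ is analytic with negative derivative on $(-\lambda_{\min}(A),\infty)$, so $\Gamma=G\circ g^{-1}$ is real-analytic. Since $G(z)=I/z-A_{OO}/z^2+O(z^{-3})$, we have

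$$\Gamma(t)=tI-t^2\Big(A_{OO}-\frac{\operatorname{tr}A_{OO}}pI\Big)+O(t^3)\qquad(t\downarrow0). \tag{4}$$

Thus an edge weight is determined by the curvature at zero of a gene pair's covariance, viewed as a function of the average variance.

### 2.4 Theory

Even without filtering, $A$ is identifiable only up to a multiple of $I$. Our first result says that filtering need not add any ambiguity to $A_{OO}$.

**Theorem 1.** *Suppose $(A,B)$ and $(\tilde A,\tilde B)$ each have at most $h$ discarded genes and give the same distribution of $Y$. Let $N$ be the number of distinct eigenvalues of $B$. Then $A_{OO}-\tilde A_{OO}$ is a multiple of $I$ in either of the following cases:*

1. *$N>(p+2h)^2/(2p-2)$.*
2. *$N>2h$, and either $B=\tilde B$ or $p>2h$.*

*Conversely, for every $B$ with $N\le2h$ there are two such models with $B=\tilde B$ and $A_{12}=0\ne\tilde A_{12}$.*

The cell network, in contrast, can be lost by discarding genes.

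**Example 2.** Let $B\succ0$ and $A_0\succ I$. Attach one discarded gene to each retained gene, as in the graph decorations of Schenker and Aizenman (2000), by taking $A=\begin{pmatrix}A_0&I\\I&I\end{pmatrix}$. By (2) and (3), $Y$ follows the unfiltered model with factors $A_0$ and $B-(I+B)^{-1}$. If $B$ is a path with negative edge weights, then $(I+B)^{-1}$ has positive entries, and the apparent cell graph is complete.

We next turn to estimation. For known $B$, define the minimax risk

$$\mathcal R(B,p)=\inf_{\hat A}\ \sup_A\ \mathbb E\max_{i<j\le p}|\hat A_{ij}-A_{ij}|,$$

where $A$ ranges over symmetric matrices of every size $p+h$ with spectrum in $\mathcal I$. Also define, over signed measures on $\mathcal I$,

$$\Omega_B(s)=\sup\Big\{\int a\,d\nu:\ \nu(\mathcal I)=0,\ \ |\nu|(\mathcal I)\le1,\ \ \|\Delta_\nu(B)\|_F\le s\Big\}.$$

**Theorem 2.** *Under Assumption 2, $\mathcal R(B,p)\asymp\Omega_B(\sqrt{\log p})$, and Algorithm 1 attains this order. The lower bound persists if the full gene graph has maximum degree four and at most $Cp\log m$ vertices.*

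Let $\omega\in(0,1)$ be the harmonic measure of $\mathcal J$ at infinity in the complement of $\mathcal J\cup(-\mathcal I)$. This is the probability that planar Brownian motion started at infinity hits $\mathcal J$ before $-\mathcal I$. With $Q(x)=(x+\alpha_1)(x+\alpha_2)(x-\beta_1)(x-\beta_2)$, the classical formula for two intervals reads

$$\omega=\int_{-\infty}^{-\alpha_2}\frac{dx}{\sqrt{Q(x)}}\ \Big/\int_{-\alpha_1}^{\beta_1}\frac{dx}{\sqrt{Q(x)}}.$$

**Theorem 3.** *Under Assumptions 2 and 3, $\Omega_B(s)\asymp\min\{1,(s^2/m)^{\omega/2}\}$ for all $s\ge1/2$. Consequently,*

$$\mathcal R(B,p)\asymp\min\Big\{1,\Big(\frac{\log p}m\Big)^{\omega/2}\Big\}.$$

If the two intervals have equal length, symmetry gives $\omega=1/2$, and the rate is $(\log p/m)^{1/4}$. A polynomial rate survives when neither network is known.

**Theorem 4.** *Under Assumptions 2–4, Algorithm 2, which is not given $B$, satisfies*

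$$\max_{i<j\le p}|\hat A_{ij}-A_{ij}|\le C\Big(\frac{\log(pm)}{\min(p,m)}\Big)^{c}$$

*with probability at least $1-C/(pm)$.*

Finally, suppose that both axes are filtered, with no limit on the numbers of genes and cells discarded.

**Theorem 5.** *A matrix $\Sigma$ is the covariance of $p$ genes in $q$ cells of some model (1) if and only if it is a finite sum $\sum_lP_l\otimes Q_l$, with $P_l$ and $Q_l$ symmetric positive definite of sizes $p$ and $q$. In that case, the model can be chosen so that the retained blocks of $A$ and $B$ have any prescribed symmetric off-diagonal entries.*

## 3 Algorithm

The first algorithm reweights the eigenvectors of the cell network so that the indirect terms nearly cancel. The weights are computed once, and each edge estimate then uses only the two genes concerned.

**Algorithm 1 (cell network supplied).** The inputs are $Y$, a matrix $\hat B$ with eigenpairs $(\hat b_k,\hat v_k)$, and $s>0$. For Theorem 2, take $\hat B=B$ and $s=\sqrt{\log p}$.

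1. For $w\in\mathbb R^m$, define
$$\operatorname{bias}(w)=\min_{w_0\in\mathbb R}\ \max_{a\in\mathcal I}\Big|a-w_0-\sum_k\frac{w_k}{a+\hat b_k}\Big|.$$
2. Choose $w$ to minimize the convex function $\operatorname{bias}(w)+s\|w\|_2+s^2\|w\|_\infty$.
3. With $W=\sum_kw_k\hat v_k\hat v_k^T$, return $\hat A_{ij}=y_i^TWy_j$.

The second algorithm estimates the curve $\Gamma_{ij}$ and applies (4). Its constants $\varrho,C_1$ come from Lemma 7 and depend only on $\mathcal I,\mathcal J$.

**Algorithm 2 (cell network unknown).**

1. Put $\delta=\sqrt{\log(pm)/\min(p,m)}$, $S=YY^T/p$ and $t_*=\operatorname{tr}S/m$.
2. Soft-threshold every entry of $S$ at level $\tau=\delta^{1/3}$. Call the result $\hat T$, with eigenpairs $(\hat t_k,\hat v_k)$.
3. Let $\psi:\mathbb R\to[0,1]$ be smooth, equal to one on $[0,t_*]$ and zero outside $[-\varrho,t_*+\varrho]$, with a fixed profile at each end.
4. Let $\mathcal F$ consist of the analytic functions on the complex $2\varrho$-neighborhood of $[0,t_*]$ that are real on the real axis and bounded by $C_1$. Solve the convex problem
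$$\hat f_{ij}\in\arg\min_{f\in\mathcal F}\sum_k\psi(\hat t_k)\big(f(\hat t_k)-(\hat v_k^Ty_i)(\hat v_k^Ty_j)\big)^2.$$
5. Return $\hat A_{ij}=-\hat f_{ij}''(0)/2$.

## 4 Results

### 4.1 The number of cells needed

**Corollary 1.** *Let Assumptions 2 and 3 hold with $B$ known. Suppose every edge among the retained genes has absolute weight at least $\theta$, where $0<\theta\le c$. If $m\ge C\theta^{-2/\omega}\log p$, thresholding Algorithm 1 at $\theta/2$ recovers their graph with probability at least $0.9$. If $m\le c\theta^{-2/\omega}\log p$, every method fails with probability at least $1/4$ on some such model.*

The cell network need not be known exactly. In the shared-axis model of Andrew et al. (2024), different modalities are independent and have the same cell factor, so another modality may be used to estimate it.

**Corollary 2.** *Let Assumptions 2 and 3 hold. Suppose $\hat B$ is independent of $Y$, has spectrum in $\mathcal J$, and satisfies $\|\hat B-B\|_F\le\eta$. Then Algorithm 1 with $s=\sqrt{\log p}+\eta$ has expected maximum error at most $C((\log p+\eta^2)/m)^{\omega/2}$.*

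### 4.2 The dimensions of the million-cell dataset

The experiment of Andrew et al. has $m=1{,}248{,}980$, $p=2{,}200$ and $h=34{,}371$. With a known cell network, Theorem 1 requires 68,743 distinct eigenvalues. With an unknown one, 1,144,331 suffice. So, under (1), the retained gene network is identifiable at these dimensions whenever $B$ has no repeated eigenvalues. This concerns identifiability only; we have not reanalyzed the data.

## 5 Discussion

Under the Kronecker sum model, the spectrum of the cell network lets us separate direct gene interactions from those that pass through unmeasured genes. The cost is a slower polynomial rate, which does not deteriorate with the number of genes removed.

The estimators extrapolate, so they rely on the exact form of (1), and their constants may be large. We have not treated the Gaussian copula extension. Theorem 5 shows that some further assumption is necessary when cells are missing too, although its construction uses ill-conditioned matrices and leaves room for positive results under Assumption 2. We have not determined the best exponent in Theorem 4, or whether the quadratic dependence on $h$ in the first case of Theorem 1 is necessary.

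## A The distribution of the filtered data

Rotating the cells into the basis $v_1,\dots,v_m$ makes the precision matrix block diagonal, with blocks $A+b_kI$. Taking the $OO$ block of each inverse gives the first part of (2). The second follows from $y_i=\sum_k(v_k^Ty_i)v_k$.

For $i\ne j$, we have

$$\int d\mu_{ij}=0,\qquad\int a\,d\mu_{ij}=A_{ij},\qquad\int d|\mu_{ij}|\le1, \tag{5}$$

the last because $2|\mu_{ij}|\le\mu_{ii}+\mu_{jj}$. To construct examples, we use the finite case of Naimark's dilation theorem.

**Lemma 1.** *Let $P_l\succeq0$ be finitely many matrices with sum $I_p$. Then $\sum_lP_l\delta_{a_l}$ is the measure $\mu$ of a symmetric matrix of size $\sum_l\operatorname{rank}P_l$ whose eigenvalues are among the $a_l$.*

*Proof.* Write $P_l=V_l^TV_l$, where $V_l$ has $\operatorname{rank}P_l$ rows. Stacking the $V_l$ gives $p$ orthonormal columns. Complete them to an orthogonal matrix $V$, and take $A=V^T\operatorname{diag}(a_lI)V$. ∎

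Under Assumption 2, $x=\mathrm{vec}[Y]$ has covariance of norm at most $1/(\alpha_1+\beta_1)$. The Hanson–Wright inequality (Rudelson and Vershynin, 2013) therefore gives, for every fixed matrix $M$ and $u>0$,

$$\mathbb P\Big(|x^TMx-\mathbb E\,x^TMx|>C\big(\|M\|_F\sqrt u+\|M\|u\big)\Big)\le2e^{-u}. \tag{6}$$

## B Identifiability

Suppose two models give the same distribution of $Y$. Then $g(B)=\tilde g(\tilde B)$. Both functions are strictly decreasing, so $B$ and $\tilde B$ have the same eigenspaces. In this appendix, $b_l$ and $\tilde b_l$ denote their eigenvalues on the $l$th eigenspace. By (2),

$$K(b_l)=\tilde K(\tilde b_l),\qquad l=1,\dots,N. \tag{7}$$

The difficulty is that the two functions are evaluated at different points. We show that each coincidence (7) either extends to an interval or is a singular point of a curve of bounded degree.

**Lemma 2.** *If $N>(p+2h)^2/(2p-2)$, then for some $l$ and every real $z$ near $b_l$, there is a real $\phi(z)$ near $\tilde b_l$ with $K(z)=\tilde K(\phi(z))$.*

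*Proof.* The polynomial

$$\Pi(z,w)=\det\begin{pmatrix}A_{OO}-\tilde A_{OO}+(z-w)I&A_{OH}&\tilde A_{OH}\\A_{HO}&A_{HH}+zI&0\\\tilde A_{HO}&0&-\tilde A_{HH}-wI\end{pmatrix}$$

has degree at most $p+2h$. Near $(b_l,\tilde b_l)$, it equals $\det(K(z)-\tilde K(w))$ times a nonvanishing factor. Every entry of this $p\times p$ matrix vanishes at that point, so $\Pi$ has multiplicity at least $p$ there. Differentiating (3) gives $\tilde K'(\tilde b_l)\succeq I$, so $\Pi(b_l,\cdot)$ has a zero of order exactly $p$ at $\tilde b_l$. Hence $\Pi\not\equiv0$, and its multiplicity is exactly $p$.

Factor $\Pi=\prod_iF_i^{e_i}$ into pairwise non-proportional irreducible polynomials over $\mathbb C$. Let $F_i$ have degree $n_i$ and multiplicity $u_{il}$ at $(b_l,\tilde b_l)$, so that $\sum_ie_iu_{il}=p$. Bézout's theorem gives (Fulton, 1969, §§5.3–5.4)

$$\sum_lu_{il}u_{jl}\le n_in_j\quad(i\ne j),\qquad\sum_lu_{il}(u_{il}-1)\le n_i^2.$$

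Multiplying these by $e_ie_j$ and $e_i^2$ respectively, and summing, yields

$$\sum_{l=1}^N\Big(p^2-\sum_ie_i^2u_{il}\Big)\le(p+2h)^2.$$

For each $l$, regard $p$ as partitioned into $u_{il}$ parts of size $e_i$, for every $i$. If there are at least two parts, their squares sum to at most $(p-1)^2+1$, and the $l$th summand is at least $2p-2$. By the bound on $N$, some $l$ has only one part.

At that point exactly one factor $F_i$ vanishes, and $e_i=p$. The zero of $F_i(b_l,\cdot)$ is therefore simple. By the implicit function theorem, the zero set of $\Pi$ is locally a graph $w=\phi(z)$.

For a small $\varepsilon>0$ and all real $z$ sufficiently near $b_l$,

$$\tilde K(\tilde b_l-\varepsilon)\prec K(z)\prec\tilde K(\tilde b_l+\varepsilon).$$

Each ordered eigenvalue of $K(z)-\tilde K(w)$ thus vanishes at some real $w$ in this range. That $w$ must be $\phi(z)$. All eigenvalues therefore vanish together, and the symmetric matrix is zero. ∎

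*Proof of Theorem 1.* In the first case, Lemma 2 gives $G(z)=\tilde G(\phi(z))$ on an interval, and taking traces gives $g(z)=\tilde g(\phi(z))$. So $\Gamma=\tilde\Gamma$ near $g(b_l)$. By analyticity they agree on $(0,g(b_l)]$, and (4) proves the claim.

In the second case, first suppose $p>2h$. There is a unit vector $u$ with $A_{HO}u=\tilde A_{HO}u=0$. By (3) and (7), $\tilde b_l-b_l=u^T(A_{OO}-\tilde A_{OO})u$ for every $l$. Moving this multiple of $I$ from $\tilde B$ to $\tilde A$ reduces us to $B=\tilde B$.

Now every entry of

$$\det(A_{HH}+zI)\det(\tilde A_{HH}+zI)\,\big(K(z)-\tilde K(z)\big)$$

is a polynomial of degree at most $2h$ with $N>2h$ roots. Hence $K=\tilde K$, and letting $z\to\infty$ gives $A_{OO}=\tilde A_{OO}$.

For the converse, shift so that $B\succ0$, and extend its distinct eigenvalues to positive numbers $b_1,\dots,b_{2h}$. Expand

$$\prod_{l=1}^{2h}\frac{z-b_l}{z+l}=1+\sum_{l=1}^{2h}\frac{r_l}{z+l}.$$

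The residues $r_l$ alternate in sign. Put $u=(1,1,0,\dots,0)^T$. Give $A$ one discarded gene for each $r_l>0$, and give $\tilde A$ one for each $r_l<0$. The gene indexed by $l$ has diagonal entry $l$, coupling $\sqrt{|r_l|}\,u$ to $O$, and no other edges.

Take $A_{OO}=tI$ and $\tilde A_{OO}=tI+uu^T$, with $t$ large enough that $A,\tilde A\succ0$. Then $\tilde K-K$ is $uu^T$ times the displayed function, and it vanishes on the spectrum of $B$. By (2) the distributions agree, while $A_{12}=0$ and $\tilde A_{12}=1$. ∎

## C The minimax risk

Assumption 2 holds in this appendix.

**Lemma 3.** *Let $s\ge\sqrt{\log p}$. Let $\hat B$ be deterministic, with spectrum in $\mathcal J$ and $\|\hat B-B\|_F\le s$. Then Algorithm 1 has expected maximum error at most $C\Omega_B(s)$.*

*Proof.* The signed measures with $|\nu|(\mathcal I)\le1$ form a weak-* compact convex set. The expression

$$\int\Big(a-w_0-\sum_k\frac{w_k}{a+\hat b_k}\Big)d\nu+s\|w\|_2$$

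is continuous and affine in $\nu$, and continuous and convex in $(w_0,w)$. Its infimum over $(w_0,w)$ is $\int a\,d\nu$ if $\nu$ is feasible for $\Omega_{\hat B}(s)$, and $-\infty$ otherwise. Exchanging the infimum and supremum by the minimax theorem (Sion, 1958) gives

$$\min_w\big(\operatorname{bias}(w)+s\|w\|_2\big)=\Omega_{\hat B}(s).$$

Take a minimizer and set to zero the coordinates with $|w_k|>\|w\|_2/s$. Their absolute values sum to at most $s\|w\|_2$, so the bias grows by at most $Cs\|w\|_2$. The remaining coordinates satisfy $s^2|w_k|\le s\|w\|_2$. The optimal value in Algorithm 1 is therefore at most $C\Omega_{\hat B}(s)$.

For $a\in\mathcal I$, the resolvent identity gives

$$\|(aI+B)^{-1}-(aI+\hat B)^{-1}\|_F\le Cs.$$

It follows that $\Omega_{\hat B}(s)\le\Omega_B(Cs)\le C\Omega_B(s)$, where the last step rescales $\nu$.

Now let $w$ be the algorithm's choice. We have $\mathbb E\hat A_{ij}=\int\operatorname{tr}[W(aI+B)^{-1}]\,d\mu_{ij}$. By (5) and the resolvent bound,

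$$|\mathbb E\hat A_{ij}-A_{ij}|\le\operatorname{bias}(w)+Cs\|w\|_2.$$

By (6) and a union bound, the expected maximum fluctuation is at most $C(s\|w\|_2+s^2\|w\|_\infty)$. Adding the two bounds proves the lemma. ∎

**Lemma 4.** *Let $0<\theta\le c\,\Omega_B(\sqrt{\log p})$. There is a model with no edges in $O$, and a finite family with one edge of weight $\theta$ in $O$, such that the first distribution is within total variation distance $1/2$ of the average of the others. All their gene graphs have maximum degree at most four and at most $Cp\log m$ vertices.*

*Proof.* Put $s=\sqrt{\log p}$, and choose a feasible measure with first moment at least $\Omega_B(s)/2$. By Carathéodory's theorem, its moments of orders $0,\dots,n$ are matched by a signed measure $\nu$ with at most $n+2$ atoms and variation at most one.

The Taylor series of $a\mapsto1/(a+b)$ about the midpoint of $\mathcal I$ converges geometrically, uniformly on $\mathcal I\times\mathcal J$. For some $1\le n\le C\log m$, the transforms of the two measures therefore differ by at most $m^{-1/2}$ on $\mathcal J$. Hence $\|\Delta_\nu(B)\|_F\le s+1\le3s$.

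Let $\pi=|\nu|/|\nu|(\mathcal I)$ and $\kappa=\theta/\int a\,d\nu$. By the choice of $c$, we can make $\kappa\le1/2$ as small as needed. For $1\le l\le r=\lfloor p/2\rfloor$, let $E_l$ have ones in positions $(2l-1,2l)$ and $(2l,2l-1)$, and zeros elsewhere. The measures

$$\mu^0=\pi I,\qquad\mu^l=\pi I+\kappa\nu E_l$$

have positive semidefinite atoms and total mass $I$. Their first moments have the required edges.

Apply Lemma 1 separately to each pair of retained genes, and to any unpaired gene. This uses at most $p(n+2)$ genes. Householder reflections on the coordinates beyond the first two reduce each block to a pentadiagonal matrix without changing $\mu$. The degrees are then at most four.

Under model $l$, the projections of the $l$th pair onto $v_k$ have the same variances as under model $0$, and correlation $\rho_k=\kappa\Delta_\nu(b_k)/\Delta_\pi(b_k)$. Here $|\rho_k|\le\kappa$ and $\sum_k\rho_k^2\le C\kappa^2\log p$. For small $\kappa$, the likelihood ratio $L_l$ satisfies

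$$\mathbb E_0L_l^2=\prod_k(1-\rho_k^2)^{-1}\le\exp\Big(2\sum_k\rho_k^2\Big)\le p^{1/4}.$$

The $L_l$ are independent under model $0$. Their average has variance at most $(p^{1/4}-1)/r\le1$, which bounds the total variation distance by $1/2$. ∎

*Proof of Theorem 2.* Lemma 3 gives the upper bound. For the lower bound, use Lemma 4 with $\theta=c\,\Omega_B(\sqrt{\log p})$. The two error probabilities of the test $\max_{i<j}|\hat A_{ij}|>\theta/2$ sum to at least $1/2$. On some model, the estimator therefore has error at least $\theta/2$ with probability at least $1/4$. ∎

## D Derivation of the exponent

Assumptions 2 and 3 hold in this appendix. We first pass from the eigenvalues of $B$ to an interval.

**Lemma 5.** *Fix an interval $\mathcal J'\subseteq\mathcal J$ of positive length. Let $f$ be real on $\mathcal J'$, and analytic and bounded by $C$ on a fixed complex neighborhood of it. Then*

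$$\int_{\mathcal J'}f^2\le\frac Cm\Big(1+\sum_{b_k\in\mathcal J'}f(b_k)^2\Big).$$

*Proof.* The claim is trivial for bounded $m$. Otherwise, truncating the Chebyshev series of $f$ gives a polynomial $P$ of degree $n\le C\log m$ with $|f-P|\le m^{-1/2}$ on $\mathcal J'$.

Divide $\mathcal J'$ into equal intervals of length $\ell\in[(\log m)^{-3},2(\log m)^{-3}]$. On each of them,

$$\int P^2\le2\ell\min P^2+2\ell^2\int(P')^2.$$

By Assumption 3, the first terms sum to at most $Cm^{-1}\sum_{b_k\in\mathcal J'}P(b_k)^2$. The $L^2$ Markov inequality (Hille et al., 1937) states that $\|P'\|_2\le Cn^2\|P\|_2$ on $\mathcal J'$. Since $\ell n^2\to0$, the second terms can be absorbed into the left side. Replacing $P$ by $f$ finishes the proof. ∎

Let $\mathcal D$ be the complement of $-\mathcal I$ in the Riemann sphere. Let $\chi$ map $\mathcal D$ conformally onto the unit disc, with $\chi(z)=\gamma/z+O(z^{-2})$ and $\gamma>0$.

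**Lemma 6.** *If $\nu(\mathcal I)=0$ and $|\nu|(\mathcal I)\le1$, then $|\int a\,d\nu|\le C\|\Delta_\nu\|_{L^2(\mathcal J)}^\omega$.*

*Proof.* Let $\nu=\nu_+-\nu_-$ be the Jordan decomposition. Let $\sigma(z)=\sqrt{(z+\alpha_1)(z+\alpha_2)}$, with $\sigma(z)\sim z$ at infinity. In either half-plane, $\arg(z+a)$ lies between $\arg(z+\alpha_1)$ and $\arg(z+\alpha_2)$, so $\sigma(z)/(z+a)$ has nonnegative real part.

The functions $U_\pm=\sigma\Delta_{\nu_\pm}$ thus have nonnegative real part on $\mathcal D$. Both functions $1/(1+U_\pm)$ take values in the disc with diameter $[0,1]$, and they agree at infinity. By the Schwarz lemma,

$$f=\frac1\chi\Big(\frac1{1+U_-}-\frac1{1+U_+}\Big)=\frac{\sigma\Delta_\nu}{\chi(1+U_+)(1+U_-)}$$

is analytic on $\mathcal D$ with $|f|\le1$. Moreover $|f|\le C|\Delta_\nu|$ on $\mathcal J$, and expansion at infinity gives $|f(\infty)|\ge c|\int a\,d\nu|$.

Let $\mathfrak h$ be harmonic measure at infinity for $\mathcal D\setminus\mathcal J$, so that $\mathfrak h(\mathcal J)=\omega$. By domain monotonicity, its restriction to $\mathcal J$ is dominated by the arcsine distribution of $\mathcal J$, whose density is in $L^{4/3}$. Subharmonicity of $\log|f|$, followed by the inequalities of Jensen and Hölder, gives

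$$\log|f(\infty)|\le\int_{\mathcal J}\log|f|\,d\mathfrak h\le2\omega\log\Big(\frac1\omega\int_{\mathcal J}|f|^{1/2}d\mathfrak h\Big)\le\omega\log\|f\|_{L^2(\mathcal J)}+C.$$

Exponentiating proves the claim. ∎

*Proof of Theorem 3.* Since $\Omega_B$ is nondecreasing and bounded, we may assume $\varepsilon=s/\sqrt m\le1$. For feasible $\nu$, Lemma 5 gives $\|\Delta_\nu\|_{L^2(\mathcal J)}\le C\varepsilon$. Lemma 6 then gives $\Omega_B(s)\le C\varepsilon^\omega$.

For the lower bound, let $\Phi$ map $\mathcal D\setminus\mathcal J$ conformally onto an annulus $1<|\zeta|<R$, with $\mathcal J$ corresponding to the unit circle and $\Phi(\infty)>0$. The harmonic measure of $\mathcal J$ is $1-\log|\Phi|/\log R$, so $\Phi(\infty)=R^{1-\omega}$.

Uniqueness of $\Phi$ gives $\Phi(\bar z)=\overline{\Phi(z)}$. Its boundary values on the two sides of $\mathcal J$ are therefore reciprocal. Hence

$$F_n=R^{-n}(\Phi^n+\Phi^{-n})$$

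extends continuously across $\mathcal J$, and is analytic on $\mathcal D$ by Morera's theorem. It satisfies

$$|F_n|\le2\ \text{ on }\mathcal D,\qquad|F_n|\le2R^{-n}\ \text{ on }\mathcal J,\qquad F_n(\infty)\ge R^{-n\omega}.$$

The function $-\chi^2F_n$ is bounded by two, vanishes at infinity, and is real on the real part of $\mathcal D$. Shrinking the contour in Cauchy's formula onto $-\mathcal I$ represents it as $\Delta_\nu$, with $\nu$ real and $|\nu|(\mathcal I)\le C$. Its expansion at infinity gives $\nu(\mathcal I)=0$ and $\int a\,d\nu=\gamma^2F_n(\infty)$.

Choose the least $n\ge0$ with $R^{-n}\le\varepsilon$. A constant multiple of $\nu$ is then feasible, so $\Omega_B(s)\ge c\varepsilon^\omega$. The formula for the risk follows from Theorem 2. ∎

*Proof of Corollaries 1 and 2.* The first half of Corollary 1 follows from Lemma 3, Theorem 3 and Markov's inequality. Its second half follows from Lemma 4 and Theorem 3. For Corollary 2, condition on $\hat B$ and apply Lemma 3 and Theorem 3. ∎

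## E Estimation with an unknown cell network

Assumptions 2–4 hold in this appendix.

**Lemma 7.** *There are $\varrho,C_1>0$, depending only on $\mathcal I,\mathcal J$, such that every $\Gamma_{ij}$ extends analytically to the $3\varrho$-neighborhood of $[0,g(\beta_1)]$ and is bounded there by $C_1$.*

*Proof.* Substitute $x=1/(z+\alpha_1)$, so that

$$\frac1{a+z}=\frac x{1+(a-\alpha_1)x}.$$

As functions of $x$, both $g$ and $G_{ij}$ are analytic and uniformly bounded on a fixed neighborhood of $[0,1/(\alpha_1+\beta_1)]$. On this interval $dg/dx\ge c$, so $\operatorname{Re}(dg/dx)\ge c/2$ on a fixed convex neighborhood.

Integrating along segments gives $|g(x)-g(x')|\ge c|x-x'|/2$ there. Thus $g$ is injective, and its image contains a neighborhood of $[0,g(\beta_1)]$ of fixed radius. Compose $G_{ij}$ with the inverse. ∎

The next lemma uses covariance thresholding in the spirit of Bickel and Levina (2008). Because $\hat T$ depends on the same data as $y_i$, we compare it with a deterministic matrix.

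**Lemma 8.** *Suppose $\delta\le c$. With probability at least $1-C/(pm)$, the following holds for all $i,j$ and all $\varphi$ supported in a fixed bounded interval with $C^3$ norm at most $C$:*

$$\Big|\operatorname{tr}\varphi(\hat T)-\sum_k\varphi(t_k)\Big|+\Big|y_i^T\varphi(\hat T)y_j-\sum_k\varphi(t_k)\Gamma_{ij}(t_k)\Big|\le Cm\delta^c.$$

*Proof.* By (6) and a union bound, we may assume $\max_{k,l}|S_{kl}-T_{kl}|\le C\delta$ and $\max_i\|y_i\|_2^2\le Cm$. Let $T_\tau$ be $T$ soft-thresholded at $\tau=\delta^{1/3}$.

For some fixed $r<1$, the function $g$ is within $Cr^n$ of a polynomial of degree $n$ on $\mathcal J$. That polynomial of $B$ has at most $(D+1)^n$ nonzero entries per row. For every row $k$, therefore,

$$\sum_l\min(T_{kl}^2,\tau^2)\le(D+1)^n\tau^2+Cr^{2n}.$$

Taking $n=\lfloor\log(1/\tau)/\log(D+1)\rfloor$ gives

$$\|T_\tau-T\|_F\le C\sqrt m\,\delta^c. \tag{8}$$

Since $\|T\|\le C$, each row of $T$ has at most $C/\tau^2$ entries exceeding $\tau/2$ in absolute value. Outside these positions, both $\hat T$ and $T_\tau$ vanish. Soft-thresholding is 1-Lipschitz, so bounding operator norms by absolute row sums gives

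$$\|\hat T-T_\tau\|\le C\delta/\tau^2=C\tau,\qquad\|T_\tau\|\le C/\tau. \tag{9}$$

For real $\zeta$, put

$$Z_{ij}(\zeta)=\frac1m\Big(y_i^Te^{\mathrm i\zeta T_\tau}y_j-\operatorname{tr}\big[e^{\mathrm i\zeta T_\tau}G_{ij}(B)\big]\Big).$$

The grid $\delta\mathbb Z\cap[-1/\delta,1/\delta]$ has at most $Cm$ points. By (6), we may assume $|Z_{ij}|\le C\delta$ on it for all $i,j$. Each $Z_{ij}$ is bounded by $C$ and is $C/\tau$-Lipschitz. It follows that $|Z_{ij}(\zeta)|\le C\tau(1+|\zeta|)$ for all real $\zeta$.

For symmetric $M,M'$, the bound $\|e^{\mathrm i\zeta M}-e^{\mathrm i\zeta M'}\|\le|\zeta|\,\|M-M'\|$ holds in both the operator and Frobenius norms. Use it with (9) in the bilinear form, and with (8) and (9) in the traces. This proves the claimed inequality for $\varphi(t)=e^{\mathrm i\zeta t}$, with an extra factor $1+|\zeta|$.

The functions in the lemma have Fourier transforms bounded by $C(1+|\zeta|)^{-3}$. Fourier inversion finishes the proof. ∎

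*Proof of Theorem 4.* Both $A_{ij}$ and $\hat A_{ij}$ are bounded, the latter by Cauchy's estimate. We may thus assume that $\delta$ is small, and hence that $m$ is large. Work on the event constructed in Lemma 8, where $|t_*-m^{-1}\sum_kt_k|\le C\delta$.

On $\mathcal J$ we have $c\le-g'\le C$, and a constant fraction of the $b_k$ lie in its left half. Consequently,

$$g(\beta_2)+c\le t_*\le g(\beta_1)+\varrho.$$

The upper bound and Lemma 7 give $\Gamma_{ij}\in\mathcal F$. The lower bound gives a fixed interval $\mathcal J'=[\beta_2-c,\beta_2]$ with $g(\mathcal J')\subseteq[0,t_*]$.

Up to a term independent of $f$, the objective in Algorithm 2 is

$$\operatorname{tr}\big[(\psi f^2)(\hat T)\big]-2y_i^T(\psi f)(\hat T)y_j.$$

By Cauchy's estimates, Lemma 8 applies to $\psi f$ and $\psi f^2$ for all $f\in\mathcal F$. The objective is therefore uniformly within $Cm\delta^c$ of $\sum_k\psi(t_k)(f^2-2f\Gamma_{ij})(t_k)$. Comparing the minimizer with $\Gamma_{ij}$, and writing $e=\hat f_{ij}-\Gamma_{ij}$, we obtain

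$$\frac1m\sum_{b_k\in\mathcal J'}e(g(b_k))^2\le C\delta^c.$$

Lemma 5 gives $\int_{\mathcal J'}(e\circ g)^2\le C\delta^c$. As $e\circ g$ is uniformly Lipschitz, $|e|\le C\delta^{c/3}$ on the segment $g(\mathcal J')$.

The two-constants theorem (Ransford, 1995, §4.3) now gives $|e(t)|\le C\delta^{cu(t)/3}$, where $u$ is the harmonic measure of this segment in the domain of $e$ with the segment removed. The domain has fixed width and bounded length, and the segment lies in $[0,t_*]$ and has length at least $c$. Hence $u\ge c$ on the disc $|t|\le\varrho$. Cauchy's estimate gives $|e''(0)|\le C\delta^c$. By (4), $A_{ij}=-\Gamma_{ij}''(0)/2$, which proves the theorem. ∎

## F Discarding both genes and cells

Let $\mathcal C$ be the convex cone of nonempty finite sums $\sum_lP_l\otimes Q_l$ with $P_l,Q_l\succ0$. It lies in the space $\mathcal V=\mathrm{Sym}_p\otimes\mathrm{Sym}_q$.

**Lemma 9.** *The cone $\mathcal C$ is open in $\mathcal V$.*

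*Proof.* For $P,Q\succ0$ and sufficiently small symmetric $U,W$,

$$P\otimes Q+U\otimes W=\tfrac12(P+U)\otimes(Q+W)+\tfrac12(P-U)\otimes(Q-W)\in\mathcal C.$$

The products $\pm U\otimes W$ span $\mathcal V$. By convexity each generator is an interior point, and hence so is each sum of generators. ∎

*Proof of Theorem 5.* For necessity, shift so that $A,B\succ0$, and let $O'$ be the retained cells. Then

$$\Sigma=\int_0^\infty[e^{-tA}]_{OO}\otimes[e^{-tB}]_{O'O'}\,dt.$$

The integrand lies in the open convex cone $\mathcal C$. If $\Sigma\notin\mathcal C$, a separating functional would be positive on the integrand and nonpositive on its integral, which is impossible.

For sufficiency, write $\Sigma=\sum_{l=1}^nP_l\otimes Q_l$. We may assume that the $Q_l$ span $\mathrm{Sym}_q$. Indeed, Lemma 9 lets us split off a small multiple of $I\otimes Q$ for each member $Q$ of a positive definite basis.

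Let $E$ and $F$ be the prescribed off-diagonal parts. For large $t$, put $a_l=t^{-l}$. Given symmetric matrices $R=(R_1,\dots,R_n)$, define

$$\mu^R=\sum_{l=1}^n\sqrt{2a_l}\,R_l\,\delta_{a_l}+M_1\delta_t+M_2\delta_{3t},$$

where $M_1,M_2$ are determined by requiring total mass $I$ and first moment $2tI+E$. They are affine in $R$. As $t\to\infty$, we have $M_1+M_2\to I$ and $M_1+3M_2\to2I$, so both tend to $I/2$, uniformly for bounded $R$. Define a measure $\lambda$ for the cells in the same way, using $(Q_l)$ and $F$.

Consider the affine map

$$\Sigma_t(R)=\iint\frac{d\mu^R(a)\otimes d\lambda(b)}{a+b}.$$

Terms involving an atom at $t$ or $3t$ are $O(1/t)$. Among the other terms, $R_l\otimes Q_k$ has coefficient $2\sqrt{a_la_k}/(a_l+a_k)$, which equals one for $l=k$ and tends to zero otherwise.

Thus $\Sigma_t$ converges to the linear map $R\mapsto\sum_lR_l\otimes Q_l$. This map is onto $\mathcal V$ and sends $(P_l)$ to $\Sigma$. For large $t$, there is consequently an exact solution of $\Sigma_t(R)=\Sigma$, with $R\to(P_l)$ as $t\to\infty$.

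All atoms of $\mu^R$ and $\lambda$ are then positive definite. Lemma 1 supplies $A,B\succ0$ with retained blocks $2tI+E$ and $2tI+F$, and their retained covariance is exactly $\Sigma$. ∎
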